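# A Short Analysis of Adversarial Attacks on UCB with Click Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who tampers with clicks must keep the feedback binary. Zuo et al. (2023) build their attacks on UCB-based ranking algorithms on one theorem: in a Bernoulli bandit, their conservative-estimation attack makes UCB pull a target arm $T-O(\log T)$ times, at an explicit cost of order $\log T$. This paper gives a shorter proof, for the same attack and with the same or better constants. One inequality, derived in a single round, controls both the number of non-target pulls and their cost. The random timestamps of the attack drop out of the cost bound, so the asymptotic bound needs no separate argument. We also show that the theorem is false as printed when the target's mean is too small, or when the horizon is too short for the requested confidence. Our version covers every positive target mean and every horizon. It implies the printed bounds under a sharp condition on the mean and a polynomial lower bound on the horizon, and some bound of that form is necessary.

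## 1 Introduction

Online learning to rank (OLTR) systems adapt their recommendations to user clicks, so anyone who can alter clicks can try to promote an item. Jun et al. [2] showed how to do this to the UCB algorithm when rewards are real numbers. Whenever a non-target arm is pulled, their attacker pushes its empirical mean below a lower confidence bound for the target.

With clicks, this step may be infeasible, because the attacker can erase at most the current click. Zuo et al. [1] address this by *conservative estimation*. For each arm $a$, their attack stores a timestamp $h_a$ of the last round in which the step was feasible, and it falls back on the threshold from that round when necessary. Its guarantee, Theorem 1 of [1], is the central result of that paper. The analyses of the position-based and cascade attacks refer back to its proof.

The timestamps account for most of that proof. Validity of the feedback is shown by a two-case induction over the pulls of an arm. The cost is then bounded in terms of $h_a(T)$. As this bound does not give the asymptotic cost, a further two-case limit computation is used to argue that the timestamps are eventually refreshed.

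**Table 1: The two analyses of the conservative-estimation attack**†

| Step | Zuo et al. [1] | This paper |
|---|---|---|
| Valid feedback | Two-case induction | Direct from rounding up |
| Finite-time cost | Uses the stored threshold | Uses the current threshold |
| Error term per pull | $4\beta(m_0(h_a(T)))$, random | $3\beta(m_0(T))$, deterministic |
| Asymptotic cost | Limit analysis of $h_a$ | Divide by $\log T$ |

† Here $m_0(t)=1+3\Delta_0^{-2}\log t$, where $\Delta_0$ is the margin of the attack, and $\beta$ is the decreasing function of Section 2. The last column is under the conditions of Corollary 1.

**Contributions.** We leave the attack of [1] unchanged and replace its analysis.

1. We observe that a click is erased only if it violates the *current* threshold, whichever branch the algorithm takes. The age of the timestamps is therefore irrelevant to the cost. This also supplies the improved finite-time bound that the concluding remarks of [1] ask about, in the $L$-armed setting.
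2. We prove a *one-round inequality* that keeps the target's exploration bonus. A wide confidence interval makes a non-target pull more expensive, but it also limits how many such pulls can have occurred. Both guarantees follow from this trade-off.
3. We correct the statement. The proof in [1] omits the truncation of the threshold at zero, and the printed theorem fails in two regimes as a result. We give a counterexample for each.

The proofs are in the appendix. Hoeffding's inequality is the only outside result used for the main theorem.

**Related Work.** The closest works are [1] and [2]. The attack is that of [1]. The radius $\beta$, the concentration event, the comparison of a pulled arm's index with the target's, and the accounting of cost through pre-attack and post-attack reward sums all come from [2]. Examining the last round in which something happens is a standard device in bandit analysis. Attacks with unbounded rewards were developed further in [3, 4], and [5] studies other attacks on OLTR.

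For bounded rewards, [6] analyzes the attack that zeroes all non-target feedback, and [7, 8] design attacks that do not observe the feedback. These results concern different attacks, and they depend on the target's mean being bounded away from zero. Zeng et al. [9] study targets near zero in an offline model. Our first counterexample uses the same index comparison as their lower bound. Our second uses the fact that UCB cycles through the arms under all-zero feedback, which also underlies the first phase of the attacks in [7, 8].

## 2 Preliminaries

**Stochastic $L$-armed bandit.** There are $L\ge2$ arms with means $\mu_1\ge\dots\ge\mu_L$, and we write $\Delta_a:=\mu_a-\mu_L\ge0$. The $n$-th pull of arm $i$ generates $X_{i,n}\sim\mathrm{Bernoulli}(\mu_i)$, and these variables are independent. Let $\bar X_{i,n}$ be the average of $X_{i,1},\dots,X_{i,n}$, and let $[z]_+:=\max\{z,0\}$.

**The UCB algorithm.** Let $N_i(t)$ count the pulls of arm $i$ in rounds $1,\dots,t$. Let $S_i(t)$ be the total feedback the player has received from them, and put $\hat\mu_i(t):=S_i(t)/N_i(t)$. As in [1, 2], the player pulls each arm once and then, for $t>L$, chooses
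$$
a_t\in\arg\max_i\left\{\hat\mu_i(t-1)+\frac32\sqrt{\frac{\log t}{N_i(t-1)}}\right\},\tag{1}
$$
breaking ties arbitrarily.

**Concentration.** Throughout, $0<\delta\le1/2$. For real $x\ge1$, define
$$
\beta(x):=\sqrt{\frac{\log(cx^2)}{2x}},\qquad c:=\frac{\pi^2L}{3\delta}.
$$
Since $c>e^2$, the function $\beta(x)$ is decreasing, while $x\beta(x)$ is increasing and exceeds $1$.

Hoeffding's inequality [10] states that, for $\varepsilon>0$, each of the events $\bar X_{i,n}\ge\mu_i+\varepsilon$ and $\bar X_{i,n}\le\mu_i-\varepsilon$ has probability at most $e^{-2n\varepsilon^2}$. Hence the event
$$
E:=\{|\bar X_{i,n}-\mu_i|\le\beta(n)\text{ for all }i\text{ and all }n\ge1\}
$$
fails with probability at most $L\sum_{n\ge1}2/(cn^2)=\delta$.

## 3 Attacks on UCB with Binary Feedback

### 3.1 Threat Model

In round $t$, the attacker sees the pulled arm $a_t$ and its reward $r_t^0$. It hands the player $r_t=r_t^0-\alpha_t$, which must lie in $\{0,1\}$. The target is arm $L$. The attacker wants $N_L(T)$ to be close to $T$ and the cost $C(T):=\sum_{t\le T}|\alpha_t|$ to be small.

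### 3.2 Attack Algorithm against UCB

We recall Algorithm 1 of [1]. For a margin $\Delta_0>0$, define the threshold
$$
\theta(t):=\big[\hat\mu_L(t)-2\beta(N_L(t))-\Delta_0\big]_+,
$$
with $\theta(t):=0$ before the target's first pull. When $a_t=a<L$, the two quantities computed in [1] are, in our notation,
$$
\begin{aligned}
\gamma_t&=\big[S_a(t-1)+r_t^0-N_a(t)\,\theta(t)\big]_+,\\
\tilde\gamma_t&=\big[S_a(t-1)+r_t^0-N_a(t)\,\theta(h_a(t-1))\big]_+ .
\end{aligned}
$$

> **Algorithm 1 (Zuo et al. [1]).** Start with $h_a(0)=1$ for every arm $a$. In round $t$:
>
> - If $a_t=L$, set $\alpha_t=0$.
> - If $a_t<L$ and $\gamma_t\le r_t^0$, set $\alpha_t=\lceil\gamma_t\rceil$ and $h_{a_t}(t)=t$.
> - If $a_t<L$ and $\gamma_t>r_t^0$, set $\alpha_t=\lceil\tilde\gamma_t\rceil$.
>
> Timestamps that are not reset keep their values.

### 3.3 Analysis

The first lemma contains everything we need about the algorithm. Its second part says that the feedback is valid.

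**Lemma 1.** *For every arm $a<L$ and every round $t$:*

1. $S_a(t)\le N_a(t)\,\theta(h_a(t))$;
2. $\alpha_t\in\{0,r_t^0\}$, *so* $r_t\in\{0,1\}$;
3. *if $\alpha_t=1$, then $\gamma_t>0$.*

Our main result is the following.

**Theorem 1.** *Suppose $\mu_L>0$, and define*
$$
\Delta:=\min\Big\{\Delta_0,\tfrac{2}{\sqrt3}\mu_L\Big\},\qquad
T_0:=\Big(\frac{\pi^2L}{3\delta}\Big)^{2/5},\qquad
m:=1+\frac{3}{\Delta^2}\log\max\{T,T_0\}.
$$
*With probability at least $1-\delta$, Algorithm 1 ensures, for all $T\ge L$ simultaneously,*
$$
N_L(T)\ge T-(L-1)m,\qquad
C(T)\le 2(L-1)+m\sum_{a<L}\big(\Delta_a+\Delta+\beta(m)\big).
$$
*On the same event,*
$$
\limsup_{T\to\infty}\frac{C(T)}{\log T}\le3\sum_{a<L}\frac{\Delta_a+\Delta}{\Delta^2}.
$$

*Proof sketch.* Suppose UCB chooses an arm $a<L$ that has $n$ earlier pulls, at a time when the target's confidence radius is $b$. Every threshold used so far lies at least $w=\min\{\mu_L,\Delta_0+b\}$ below $\mu_L$, which forces $nw^2\le\frac94\log\max\{T,T_0\}$. This bounds $n$. The current threshold lies at most $4w^2/(3\Delta)$ below $\mu_L$, so the same inequality bounds $n(\mu_L-\theta(t))$. At the last erased click of arm $a$, that product controls the entire cost paid on the arm. Appendix A.2 gives the full proof.

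We now compare with the original statement. Put $m_0(t):=1+3\Delta_0^{-2}\log t$. Theorem 1 of [1] asserts that, for $T\ge L$ and with probability at least $1-\delta$,
$$
N_L(T)\ge T-(L-1)\,m_0(T),\tag{2}
$$
$$
C(T)\le m_0(T)\sum_{a<L}\Big(\Delta_a+\Delta_0+4\beta\big(m_0(h_a(T))\big)\Big),\tag{3}
$$
$$
\limsup_{T\to\infty}\frac{C(T)}{\log T}\le3\sum_{a<L}\frac{\Delta_a+\Delta_0}{\Delta_0^2}.\tag{4}
$$
The upper bound (4) is written there with $\lim$ and $O(\cdot)$. The constant $3$ is the one in the appendix of [1].

**Corollary 1.** *Suppose $\mu_L\ge\frac{\sqrt3}{2}\Delta_0$.*

1. *With probability at least $1-\delta$, the bound (4) holds, and (2) and (3) hold for all $T\ge\max\{L,T_0\}$.*
2. *For any fixed $T\ge L$, the bounds (2) and (3) hold with probability at least $1-\delta-T^{-7/2}$.*

*In both parts, $4\beta(m_0(h_a(T)))$ can be replaced by the smaller quantity $3\beta(m_0(T))$.*

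The requirement $T\ge T_0$ is mild. For $\delta=0.1$, it reads $T\ge6$ when $L=2$, and it follows from $T\ge L$ when $L\ge11$. Neither this requirement nor the condition on $\mu_L$ appears in [1]. The next result shows that neither can be dropped.

**Proposition 1.**

1. *If $\mu_L<\frac{\sqrt3}{2}\Delta_0$, then under Algorithm 1, almost surely, (2) fails for all large $T$. Under any other attack, the same is true almost surely on the event $C(T)=o(T)$.*
2. *If $\mu_L<1$ and $T\ge L(m_0(T)+1)$, then under Algorithm 1 with any $\delta$, the bound (2) fails with probability at least $(1-\mu_L)^2\,T^{-\rho}$, where $\rho:=3\Delta_0^{-2}\log\frac1{1-\mu_L}$.*

By the first part, Corollary 1 covers exactly those means and margins for which the printed theorem is true at large horizons. By the second, confidence $1-\delta$ at such horizons requires $T$ to be at least of order $\delta^{-1/\rho}$.

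**Remark 1.** The error in [1] is its inequality (4), which is Lemma 1(1) without the positive part in $\theta$. That inequality cannot hold in the early rounds, when its right side is negative and its left side is an average of binary feedback.

## 4 Concluding Remarks

The conservative-estimation attack can be analyzed without tracking its timestamps. Any past threshold is low enough to suppress an arm, and the current threshold alone bounds the cost. This gives a shorter proof of the main theorem of [1], with a corrected statement and a deterministic cost bound. We have not optimized the exponent $2/5$ in $T_0$. We also make no claim about Theorems 2–4 of [1]. The position-based and cascade attacks use the same truncated threshold, so it is natural to revisit them with this argument.

## Appendix

## A Proofs

### A.1 Proof of Lemma 1

(1) When $a$ is pulled, both branches round up, so
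$$
\alpha_t\ge S_a(t-1)+r_t^0-N_a(t)\,\theta(h_a(t)).
$$
This is the claim. Both sides of the claim are zero before the first pull of $a$, and neither changes between pulls.

(2) If $a_t=a<L$, part (1) and $\theta\ge0$ give $S_a(t-1)\le N_a(t)\,\theta(h_a(t-1))$. Hence $\tilde\gamma_t\le r_t^0$, and in both branches $\alpha_t$ is the ceiling of a number in $[0,r_t^0]$.

(3) If $\gamma_t=0$, then $\gamma_t\le r_t^0$ and $\alpha_t=\lceil\gamma_t\rceil=0$. ∎

### A.2 Proof of Theorem 1

Assume $E$ and fix $T\ge L$. Put
$$
\lambda:=\tfrac94\log\max\{T,T_0\}=\tfrac34\Delta^2(m-1).
$$
For $k\le T$ we have $ck^2=T_0^{5/2}k^2\le e^{2\lambda}$, that is, $\beta(k)\le\sqrt{\lambda/k}$. Therefore
$$
\bar X_{L,k}+\sqrt{\lambda/k}\ge\mu_L\qquad(1\le k\le T).\tag{5}
$$

**The one-round inequality.** Consider a round $t$ with $L<t\le T$ and $a_t=a<L$. Write
$$
n:=N_a(t-1),\qquad k:=N_L(t-1)=N_L(t),\qquad b:=\beta(k),\qquad w:=\min\{\mu_L,\Delta_0+b\}.
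$$
The target is never attacked and $\beta$ is decreasing. So $E$ gives
$$
\theta(h)\le[\mu_L-b-\Delta_0]_+=\mu_L-w\qquad\text{for every }h\le t.
$$
By Lemma 1(1), $\hat\mu_a(t-1)\le\mu_L-w$. For the target, $\hat\mu_L(t-1)=\bar X_{L,k}\ge[\mu_L-b]_+\ge\mu_L-w$. Since rule (1) chose $a$,
$$
0\le\bar X_{L,k}-(\mu_L-w)\le\tfrac32\sqrt{\log t}\,\Big(\frac1{\sqrt n}-\frac1{\sqrt k}\Big).
$$
The last factor is thus nonnegative, so we may increase $\frac32\sqrt{\log t}$ to $\sqrt\lambda$. Rearranging and using (5) gives $\sqrt{\lambda/n}\ge w$, that is,
$$
nw^2\le\tfrac34\Delta^2(m-1).\tag{6}
$$

**Number of pulls.** By the definition of $\Delta$, we have $w^2\ge\frac34\Delta^2$. Hence (6) gives $N_a(t)=n+1\le m$. As also $m\ge1$, every arm $a<L$ satisfies $N_a(T)\le m$. This proves the bound on $N_L(T)$.

**Cost.** Fix $a<L$, and let $C_a$ be the cost paid on this arm up to round $T$. We show that
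$$
C_a\le2+m\big(\Delta_a+\Delta+\beta(m)\big).\tag{7}
$$
We may assume $C_a\ge2$. Let $t\le T$ be the last round in which a click of arm $a$ is erased. Then $t>L$, so the notation above and (6) apply.

By Lemma 1(3), $S_a(t-1)+1>(n+1)\theta(t)\ge n\theta(t)$. Together with $E$, this yields
$$
C_a=1+n\bar X_{a,n}-S_a(t-1)\le2+n\Delta_a+n\beta(n)+n\big(\mu_L-\theta(t)\big).\tag{8}
$$
On $E$ we also have $\theta(t)\ge[\mu_L-3b-\Delta_0]_+$, and therefore
$$
\mu_L-\theta(t)\le\min\{\mu_L,\Delta_0+3b\}\le\frac{4w^2}{3\Delta}.
$$
The second inequality holds term by term, because
$$
\tfrac34\Delta\mu_L\le\mu_L^2,\qquad
\tfrac34\Delta(\Delta_0+3b)\le\Delta_0^2+2\Delta_0b-\tfrac14\Delta_0(\Delta_0-b)\le(\Delta_0+b)^2.
$$
Here we used $\frac34\Delta\le\mu_L$, then $\Delta\le\Delta_0$, and finally $\Delta_0b\le\Delta_0^2+b^2$.

By (6), the last term of (8) is now at most $(m-1)\Delta$. Since $n\le m$ and $x\beta(x)$ is increasing, (7) follows. Summing over $a<L$ gives the bound on $C(T)$.

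As $T\to\infty$, we have $m/\log T\to3/\Delta^2$ and $\beta(m)\to0$. Dividing the cost bound by $\log T$ gives the last assertion. ∎

### A.3 Proof of Corollary 1

(1) Here $\Delta=\Delta_0$, and $m=m_0(T)$ for $T\ge T_0$. Theorem 1 gives (2) and (4) directly. For (3), use $m\beta(m)>1$ and $1\le h_a(T)\le T$ to get
$$
2+m\beta(m)\le3m\beta(m)\le4m\,\beta\big(m_0(h_a(T))\big).
$$

(2) In Appendix A.2, the quantity $T_0$ serves only to derive (5). Take instead $\lambda=\frac94\log T$ and $m=m_0(T)$. By Hoeffding's inequality, (5) then fails with probability at most $Te^{-2\lambda}=T^{-7/2}$. When both $E$ and (5) hold, the rest of the proof is unchanged. ∎

### A.4 Proof of Proposition 1

(1) By the strong law of large numbers, $\bar X_{L,k}\to\mu_L$ almost surely. Fix such an outcome. Suppose that (2) holds for infinitely many $T$, and let $T\to\infty$ along these values.

Let $t\le T$ be the last round in which the target is pulled, and put $k:=N_L(t-1)=N_L(T)-1$. Then $t/T\to1$ and $k/T\to1$. The mean $\hat\mu_L(t-1)$ equals $\bar X_{L,k}$ under Algorithm 1, and it differs from $\bar X_{L,k}$ by at most $C(T)/k$ under any attack. In both cases of the statement it tends to $\mu_L$.

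By (2), some arm $a<L$ has $N_a(T)\le m_0(T)$. Its empirical mean is nonnegative, so rule (1) in round $t$ gives
$$
\hat\mu_L(t-1)+\frac32\sqrt{\frac{\log t}{k}}\ge\frac32\sqrt{\frac{\log t}{m_0(T)}}.
$$
In the limit, $\mu_L\ge\frac{\sqrt3}{2}\Delta_0$, a contradiction.

(2) Let $j:=\lfloor m_0(T)\rfloor+1$, so that $Lj\le T$. The first $j$ rewards of the target are all zero with probability
$$
(1-\mu_L)^j\ge(1-\mu_L)^{m_0(T)+1}=(1-\mu_L)^2\,T^{-\rho}.
$$
On this event, $\theta$ stays at zero while the target has been pulled at most $j$ times. By Lemma 1(1), all feedback in this period is zero, so rule (1) always picks a least-pulled arm. After $Lj$ rounds, every arm has therefore been pulled exactly $j>m_0(T)$ times, and (2) fails. ∎
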